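# PAC-learnability of Probabilistic Deterministic Finite State Automata from Deduplicated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a distinguishable Probabilistic Deterministic Finite State Automaton can be learned after all repetitions have been deleted from the corpus. Deduplication erases the counts on which state merging relies. We prove that the distribution of the resulting list can nevertheless be learned in polynomial time, in Kullback-Leibler divergence, by an automaton of polynomial size. Most of the list is not needed: if it has $N$ entries, a random $\sqrt N$ of them suffice, up to a factor polynomial in the usual parameters and in the logarithm of the corpus size. Under the standard conjecture on noisy XOR formulas, the exponent $1/2$ is optimal for polynomial-time learners.

**Keywords:** Grammatical inference, PAC-learnability, finite state automata, types and tokens, deduplication.

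## 1. Introduction

Clark and Thollard (2004) proved that Probabilistic Deterministic Finite State Automata (PDFAs) with distinguishable states are PAC-learnable. Their algorithm works with multisets, and it tells two states apart by finding a suffix that is repeated more often after one than after the other.

Much linguistic data has no repetitions. Models of phonotactics and morphology are commonly fitted to a lexicon, that is, to word *types* rather than *tokens* (Hayes and Wilson, 2008; Goldwater et al., 2011). Corpora for language models are deduplicated before use (Lee et al., 2022), and often only part of the result is kept. We therefore ask what remains learnable when the multiset is replaced by a set.

### 1.1 Learning Paradigm

Let $P$ be the target distribution on $\Sigma^*$. A corpus consists of independent draws from $P$. As is usual in occupancy problems (Karlin, 1967), we take its size to be Poisson, with mean $m\ge2$. Different strings then occur independently, and $s$ occurs with probability $f(mP(s))$, where $f(x)=1-e^{-x}$.

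**Definition 1 (Deduplicated sample)** *The expected number of types and the* type distribution *are*
$$N=\sum_s f(mP(s)),\qquad T(s)=f(mP(s))/N.$$
*A* deduplicated sample at rate $\rho\in(0,1]$ *is the set $V$ obtained by keeping each distinct string of the corpus independently with probability $\rho$. Thus each $s$ belongs to $V$ independently, with probability $\rho NT(s)$.*

The learner receives $V$ as an unordered set. It knows an integer $\ell\ge\log_2m$, but not $m$, $N$ or $\rho$. It must output a hypothesis $H$ with $D_{KL}(T\|H)\le\varepsilon$, with probability at least $1-\delta$. This amounts to asking for nearly optimal log loss per entry on the deduplicated version of a fresh corpus of the same size.

### 1.2 Negative Results

One cannot ask for $P$ itself. If $P$ is supported on two strings and both occur many times, the list says almost nothing about their probabilities. Nor can distinguishability be dropped. The noisy parity automata of Kearns et al. (1994) give every string exponentially small probability, so deduplication leaves them as hard as before.

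There is also a new obstacle. Deduplication can erase the evidence that separates two states while preserving the effect of those states on rarer strings. In Appendix A we use this to show, under the noisy XOR conjecture, that no polynomial-time learner can manage with $N^{1/2-c}$ strings times a polynomial in the parameters, for any $c>0$. In particular, one cannot simply treat the types as a sample from some other distinguishable automaton of polynomial size.

### 1.3 Positive Results

Our main result, Theorem 3, is that $\sqrt N$ strings times a polynomial do suffice. Taking $\rho=1$, a complete list can be learned from once its length exceeds a polynomial. From a complete list we also recover the expected token counts of the strings that were not seen (Corollary 14).

Earlier guarantees for state merging assume independent tokens (Ron et al., 1998; Clark and Thollard, 2004; Palmer and Goldberg, 2007; Balle et al., 2013). Goldwater et al. (2011) justify estimation from types in a different model, where a generator produces the lexicon and a separate process supplies the repetitions. We know of no earlier guarantee when the automaton produces the tokens and only the types are seen.

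Our algorithm groups prefixes, and then pools their continuations so as to obtain multisets again. The grouping uses standard spectral clustering (McSherry, 2001); see Huang et al. (2018) for the related estimation of low-rank probability matrices. The square-root barrier and its link with XOR formulas come from tensor completion (Barak and Moitra, 2016), and Sharan et al. (2018) used planted formulas to prove lower bounds for sequence models. The central new step is Lemma 8. Two prefixes that look alike in the list may reach different states, but the lemma shows that their continuations in the list must then have almost the same distribution.

Section 2 fixes notation and Section 3 gives the algorithm. Sections 4 to 6 prove it correct.

## 2. Preliminaries

### 2.1 PDFA

A PDFA has an initial state $q_0$, a transition function $\tau$ and next-symbol probabilities $\gamma$, both extended to strings. It stops by emitting $\zeta\notin\Sigma$ and entering a final state $q_f$. The suffix distribution of a state is $P_q(s)=\gamma(q,s\zeta)$, and $P=P_{q_0}$.

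Throughout, the target has at most $n$ states. It is $\mu$-distinguishable: for $q\ne q'$ some string $z$ has $|P_q(z)-P_{q'}(z)|\ge\mu$. The expected length under every $P_q$ is at most an integer $L\ge1$. Applying Markov's inequality after every $2L$ letters gives
$$P_q(|s|\ge 2Lj)\le2^{-j}.\tag{1}$$

We write $\|\cdot\|$ for the $L_1$ norm, taken entrywise for matrices, and $\|\cdot\|_{op}$ for the spectral norm. For distributions $D,D'$ and numbers $a,a'\ge0$, the triangle inequality gives
$$a\|D-D'\|\le2\|aD-a'D'\|.\tag{2}$$

### 2.2 Padded Strings

To *pad* a string is to append $\zeta$ and then an infinite sequence of fair bits, written with two new letters. The enlarged alphabet has size $k=|\Sigma|+3$, and a *word* is a finite string over it. Padding preserves $L_1$ distances, so we use the same symbol for a distribution and its padded version. We let $P_{q_f}$ be pure padding, and say that a prefix containing $\zeta$ reaches $q_f$.

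We write $D[x]$ for the probability that a sequence drawn from $D$ begins with $x$, and $D_x$ for the conditional law of what follows $x$. Conditional laws on null events are arbitrary. Put
$$h=4L(2\ell+3).$$
A word *occurs early* in a sequence if it has an occurrence preceded by at most $h$ symbols. Let $\nu(x)$ be the probability under $T$ that $x$ occurs early.

### 2.3 Known Results

We use three published results.

**Learning from tokens** (Clark and Thollard, 2004, Theorem 5, with Pinsker's inequality; also Palmer and Goldberg, 2007). There are a polynomial $M$ in $n,|\Sigma|,L,1/\mu,1/\xi$ and a polynomial-time algorithm that, given $M$ independent strings from a PDFA as above, returns a PDFA with expected $L_1$ error at most $\xi$. This applies to every $P_q$. We impose a time limit, so that the algorithm returns some PDFA on every input.

**Medians** (Charikar et al., 2002). Given weighted points in a finite metric space and an integer $R$, one can choose at most $R$ of the points as centres, in polynomial time, so that the weighted sum of distances to the nearest centre is within a constant factor of the optimum. By the triangle inequality, allowing centres outside the point set improves the optimum by at most a factor of two.

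**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $X_i$ be independent centred $d\times d$ matrices with $\|X_i\|_{op}\le a$. If $\sum_iE[X_iX_i^\top]$ and $\sum_iE[X_i^\top X_i]$ have spectral norm at most $v$, then
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|_{op}\ge t\Big]\le2d\exp\Big(-\frac{t^2/2}{v+at/3}\Big).$$

## 3. Algorithm

The inputs are $V$, $\Sigma$, the bounds $n,L,\mu,\ell$, and $\varepsilon,\delta\in(0,1)$. For a sufficiently large absolute integer constant $c_0$, set
$$\xi=\lceil nkh/(\mu\varepsilon\delta)\rceil^{-c_0}.$$
Let $M$ be the sample size for learning from tokens with error $\xi$, and set
$$\eta=(\xi/M)^2,\qquad K=\eta^{-3},\qquad R=n(1+\ell/\eta),\qquad S=2n\ell/\xi^2.$$

Pad the members of $V$ independently; $2h$ bits each are enough. Put each member in $V_1$ with probability $\eta$, and otherwise in $V_2$.

**Definition 2 (Phrases)** *A word is* frequent *if it is shorter than $h$ and occurs early in more than $K$ members of $V_1$. A* phrase *is a word $x\sigma$ that is not frequent, where $x$ is frequent and $\sigma$ is a single symbol. The set of phrases is $C$.*

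This is a parsing in the manner of Tunstall (1967). Prefixes of frequent words are frequent. Hence, provided the empty word is frequent, every infinite sequence begins with exactly one phrase. Each padded string then has a first phrase $u$, a second phrase $w$, and a *tail* $z\in\Sigma^*$ consisting of the letters of $\Sigma$, if any, that follow $uw$.

**Grouping Prefixes** Let $Y(u,w)$ count the members of $V_1$ that begin with $uw$, for $u,w\in C$. Take a best approximation of rank at most $R$ to $Y$ in spectral norm. Replace its negative entries by zero and normalise it to total mass one. Write the result as
$$\hat J(u,w)=\hat r(u)\hat p_u(w),$$
where $\hat r$ and the $\hat p_u$ are distributions. Run the median algorithm with $R$ centres on the points $\hat p_u$, with weights $\hat r(u)$ and the $L_1$ distance. Let $g(u)$ be the centre assigned to $u$.

**Learning Tails** A *cell* is a pair $e=(g,w)$ of a centre and a phrase. A string beginning with the phrases $u,w$ falls in the cell $(g(u),w)$. In each cell, choose $M$ distinct members of $V_2$ in random order, and give their tails to the token learner. Call its output $\hat P_e$. If there are too few members, use a fixed PDFA.

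The first hypothesis $H_1$ draws $u\sim\hat r$, then $w\sim\hat p_{g(u)}$, then $z\sim\hat P_{(g(u),w)}$, and outputs the longest prefix of $uwz$ that lies in $\Sigma^*$. It is a PDFA, made of two levels of prefix trees with the automata $\hat P_e$ at the leaves.

**Reducing the Graph** Unroll $H_1$ by depth and make it stop after $h$ letters. Call the result $G$. At each depth $j<h$, weight the states by the probability $W_j$ of reaching them. Divide them into at most $S$ groups with the median algorithm, using the $L_1$ distance between suffix distributions. From each group independently draw a representative, with probability proportional to weight.

The automaton $H_2$ has one state per group, and one stopping state at depth $h$. A group emits as its representative does, and moves to the group of the representative's successor.

**Smoothing** Send all missing transitions of $H_2$ to a new ground state, which emits uniformly on $\Sigma\cup\{\zeta\}$ and loops on $\Sigma$. Mix every next-symbol distribution with the uniform one, giving the latter weight $\xi$. Output the resulting PDFA $H$.

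If the empty word is not frequent, or the normalisation of $\hat J$ is impossible, the algorithm outputs a fixed PDFA.

## 4. Analysis of the Algorithm

**Theorem 3** *There is a polynomial $\Phi$ in $n,|\Sigma|,L,1/\mu,\ell,1/\varepsilon,1/\delta$ with the following property. For every target as in Section 2.1, every $2\le m\le2^\ell$, and every $\rho$ such that*
$$\rho N\ge\Phi\sqrt N,$$
*the algorithm outputs a PDFA $H$ with at most $\Phi$ states, and $D_{KL}(T\|H)\le\varepsilon$ with probability at least $1-\delta$. Its running time is polynomial in the parameters and the total length of $V$.*

The proof has the following steps.

- The prefixes fall into few classes, so the table of first and second phrases is nearly of low rank and can be estimated.
- Prefixes with similar laws for the second phrase have similar laws for the whole continuation.
- The tails in a typical cell therefore resemble independent tokens from a single state.
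- Reducing and smoothing the hypothesis add little error.

We write $A\lesssim B$ if $A\le cB$, where $c$ is a fixed polynomial in $n,k,h,1/\mu$. This polynomial never depends on $c_0,\xi,\eta,M,N$ or $\rho$. For example, $R\lesssim1/\eta$.

We take $\Phi\ge\eta^{-6}$ and define $\alpha=K/(\eta\rho N)$. Since $\rho^2N\ge\eta^{-12}$,
$$\alpha^2N\le\eta^4,\qquad \alpha N\ge\eta^{-4},\qquad 1/m\le1/N\le\alpha\le\eta^8.\tag{3}$$
The first inequality is where the square root enters. One phrase has probability at most about $\alpha$. Two phrases together will have probability roughly $\alpha^2\ll1/N$, and beyond so rare a prefix there are almost no repetitions to delete.

| Symbol | Description |
|---|---|
| $\Lambda(x)$ | Expected number of tokens beginning with $x$ |
| $\nu(x)$ | Probability under $T$ that $x$ occurs early |
| $\alpha$ | Probability corresponding to the count $K$ |
| $J(u,w)$ | Law under $T$ of the first two phrases |
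| $r(u)$, $p_u$ | Law of the first phrase, and of the second given the first |
| $\theta$ | The threshold $4\alpha/\eta^2$ of Lemma 6 |

Table 1: Notation used in the analysis

### 4.1 Suffix Distributions of Types

For $x\in\Sigma^*$ put $\Lambda(x)=m\gamma(q_0,x)$.

**Lemma 4** *Let $x,x'\in\Sigma^*$ be prefixes of positive probability that reach the state $q$, and let $\beta>0$.*

*(a) If $|\ln\Lambda(x)-\ln\Lambda(x')|\le\beta$, then $e^{-\beta}T_{x'}\le T_x\le e^\beta T_{x'}$.*

*(b) If $NT[x]\le\beta$, then $\|T_x-P_q\|\le2\beta$.*

*(c) We have $T_x\le2mP_q$. Under $T_x$, any given word of length $h$ occurs early with probability at most $1/m$.*

**Proof** Write $\Lambda=\Lambda(x)$. Since $f$ is concave, $f(0)=0$ and $f(y)\le y$,
$$T_x(z)=\frac{f(\Lambda P_q(z))}{NT[x]},\qquad f(\Lambda)P_q(z)\le f(\Lambda P_q(z))\le\Lambda P_q(z).$$
Summing over $z$ gives $f(\Lambda)\le NT[x]\le\Lambda$.

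For (a), multiplying $\Lambda$ by a factor in $[1,e^\beta]$ multiplies each numerator, and hence their sum, by a factor in the same interval.

For (b), $T_x\ge(f(\Lambda)/\Lambda)P_q$, and $f(\Lambda)/\Lambda\ge e^{-\Lambda}=1-f(\Lambda)\ge1-\beta$.

For (c), use $\Lambda/f(\Lambda)\le1+\Lambda\le2m$. If $|s|<h/2$, the second half of every window of length $h$ is padding. By Equation 1, the probability in question is therefore at most
$$2m\big(2^{-h/(4L)}+(h+1)2^{-h/2}\big)\le8m\,2^{-2\ell-3}\le1/m.\qquad\blacksquare$$

Part (b) holds trivially for prefixes that contain $\zeta$.

### 4.2 Good Samples

Let $\Omega$ be the set of words $x$ with $1\le|x|\le h$ and $\nu(x)\le2\alpha$. It does not depend on the sample. Define the count matrix $Y_\Omega$ on $\Omega\times\Omega$ in the same way as $Y$.

**Definition 5 (Good sample)** *The padded set $V_1$ is* good *if*

1. *$|V_1|\le2K/\alpha$;*
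2. *every word with $\nu(x)>2\alpha$ is frequent;*
3. *$\|Y_\Omega-E[Y_\Omega]\|_{op}\le\eta K$.*

Until Section 6 we fix a good $V_1$. The empty word is then frequent, and $C\subseteq\Omega$. At most $h(h+1)$ words shorter than $h$ occur early in any one sequence, so
$$|C|\le kh(h+1)|V_1|/K\lesssim1/\alpha.\tag{4}$$
For $u,w\in C$ write $J(u,w)=T[uw]=r(u)p_u(w)$, where $r(u)=T[u]$. Every row sum and column sum of $J$ is at most $2\alpha$.

Call $u\in C$ *ordinary* if $r(u)>1/N$. No string has $T(s)>1/N$, so an ordinary phrase lies in $\Sigma^*$. It also satisfies $1<\Lambda(u)\le m$. Its *class* is the pair
$$\big(\tau(q_0,u),\ \lfloor\eta^{-1}\ln\Lambda(u)\rfloor\big).$$
There are at most $R$ classes. Call an ordinary phrase *regular* if its class has $r$-mass at least $\eta^2$. By Equations 3 and 4, the phrases that are not regular have total mass at most
$$|C|/N+R\eta^2\lesssim\eta.\tag{5}$$

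**Lemma 6** *Let $u$ be regular and $\theta=4\alpha/\eta^2$. Every word $x$ with $T_u[x]\ge\theta$ is frequent. Moreover, $NT[uw]\le\eta$ for every $w\in C$.*

**Proof** Sum over the phrases $u'$ in the class of $u$, and use Lemma 4(a):
$$\nu(x)\ge\sum_{u'}r(u')T_{u'}[x]\ge\eta^2e^{-\eta}\theta>2\alpha.$$
So $x$ is frequent. A phrase $w$ is not frequent, whence $NT[uw]\le2\alpha\theta N\le8\eta^2\le\eta$. ∎

### 4.3 Close Phrase Probabilities

**Lemma 7** *We have $\|\hat r-r\|\lesssim\sqrt\eta$ and $\sum_ur(u)\|p_u-\hat p_{g(u)}\|\lesssim\sqrt\eta$.*

**Proof** Choose one member of each class. Let row $u$ of a matrix $J_0$ be $r(u)p_{u^*}$ if $u$ is ordinary and $u^*$ is the chosen member of its class. Let the other rows be zero. Then $J_0$ has rank at most $R$.

On ordinary rows, $|J-J_0|\le2\eta J$ entrywise, by Lemma 4(a). The other rows have sums at most $1/N$. Thus $\|J-J_0\|\lesssim\eta$. The spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum, so
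$$\|J-J_0\|_{op}\le4\eta\alpha+\sqrt{2\alpha/N}\le5\eta\alpha.$$

The restriction of $E[Y_\Omega]$ to $C\times C$ is $(K/\alpha)J$. Goodness therefore gives $\|(\alpha/K)Y-J_0\|_{op}\le6\eta\alpha$. If $\tilde Y$ is the approximation chosen by the algorithm, then $(\alpha/K)\tilde Y-J_0$ has spectral norm at most $12\eta\alpha$ and rank at most $2R$. Passing through the Frobenius norm,
$$\|(\alpha/K)\tilde Y-J_0\|\le|C|\sqrt{2R}\cdot12\eta\alpha\lesssim\sqrt\eta.$$
Removing negative entries does not increase the distance to $J$, and normalising at most doubles it. So $\|\hat J-J\|\lesssim\sqrt\eta$. This proves the first claim and, by Equation 2, gives $\sum_ur(u)\|p_u-\hat p_u\|\lesssim\sqrt\eta$.

Distances are at most 2, so exchanging the weights $r$ and $\hat r$ changes the cost of any clustering by $\lesssim\sqrt\eta$. The centres $p_{u^*}$ thus have cost $\lesssim\sqrt\eta$, and hence so do the centres found by the algorithm. The triangle inequality gives the second claim. ∎

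### 4.4 Close Suffix Distributions

We now use distinguishability. Follow the same continuation from two prefixes until both paths are so rare that deduplication no longer matters. If the paths have reached the same state, their futures agree. If not, a distinguishing string separates them, and that string is still common enough to show in the second phrase.

**Lemma 8** *For regular $u$ and $u'$, $\ \|T_u-T_{u'}\|\lesssim\|p_u-p_{u'}\|+\eta$.*

**Proof** Let $b=\eta/(2\alpha N)$. By Equation 3, $1/m\le b<1$ and $\theta/b\le8\eta$. Let $U$ consist of the words $v$ that are minimal, in the prefix order, subject to
$$\max(T_u[v],T_{u'}[v])\le b.$$
A word violating this inequality is shorter than $h$, by Lemma 4(c), and there are at most $2/b$ such words of each length. So every sequence has exactly one prefix in $U$, and $|U|\le2kh/b$. For $v\in U$, both $NT[uv]$ and $NT[u'v]$ are at most $2\alpha bN=\eta$, so Lemma 4(b) applies to them.

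If $v\in U$ is frequent, let $d_v$ be the sum of $|p_u(w)-p_{u'}(w)|$ over the phrases $w$ extending $v$. Otherwise let $d_v=0$. Then $\sum_vd_v\le\|p_u-p_{u'}\|$. A sequence begins with a frequent word exactly when its first phrase does. Hence
$$|T_u[x]-T_{u'}[x]|\le d_v\quad\text{for every frequent }x\text{ that has }v\text{ as a prefix}.\tag{6}$$

Fix $v\in U$. Put $a=T_u[v]$, $a'=T_{u'}[v]$ and $\Delta_v=\|aT_{uv}-a'T_{u'v}\|$. The distance to be bounded is $\sum_v\Delta_v$.

*Case 1: $\min(a,a')<2\theta/\mu$.* If $v$ is frequent, then $|a-a'|\le d_v$. If not, then $a,a'<\theta$ by Lemma 6. Either way,
$$\Delta_v\le a+a'\le d_v+4\theta/\mu.$$

In the remaining cases $a,a'\ge2\theta/\mu$. So $v$ is frequent and $|a-a'|\le d_v$.

*Case 2: $uv$ and $u'v$ reach the same state.* Lemma 4(b) gives $\Delta_v\le d_v+4\eta a$.

*Case 3: they reach different states.* Neither state is $q_f$, because $u,u'\in\Sigma^*$ and the continuation $v$ is shared. Let $z$ distinguish the two states, and put $y=T_{uv}[z\zeta]$ and $y'=T_{u'v}[z\zeta]$. Lemma 4(b) gives $|y-y'|\ge\mu-2\eta\ge\mu/2$. Consequently $\max(ay,a'y')\ge\theta$, and $vz\zeta$ is frequent by Lemma 6. By Equation 6,
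$$a\mu/2\le a|y-y'|\le|ay-a'y'|+|a-a'|\le2d_v.$$
It follows that $\Delta_v\le2a+d_v\le9d_v/\mu$.

Summing over $U$,
$$\|T_u-T_{u'}\|\le\frac9\mu\|p_u-p_{u'}\|+4\eta+\frac{4\theta|U|}\mu,$$
and $\theta|U|\le16kh\eta$. ∎

**Lemma 9** *One can assign a state $q(e)$, possibly $q_f$, to each cell so that the following holds. If $T^*$ draws $(u,w)$ from $J$ and continues according to $P_{q(g(u),w)}$, then $\|T-T^*\|\lesssim\sqrt\eta$.*

**Proof** Draw $u\sim r$, and then draw $u'\sim r$ conditioned on $g(u')=g(u)$. Both have law $r$. Lemma 7 gives $E\|p_u-p_{u'}\|\lesssim\sqrt\eta$. Lemma 8 and Equation 5 then give $E\|T_u-T_{u'}\|\lesssim\sqrt\eta$.

Let $D^{u'}$ draw $w\sim p_{u'}$ and continue with the suffix distribution of the state reached by $u'w$. For regular $u'$, Lemmas 6 and 4(b) give $\|T_{u'}-D^{u'}\|\le2\eta$. Hence $E\|T_u-D^{u'}\|\lesssim\sqrt\eta$.

Within a group, $u$ and $u'$ are independent. We can therefore fix a member $u_g$ of each group so that
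$$\sum_ur(u)\|T_u-D^{u_{g(u)}}\|\lesssim\sqrt\eta.$$
Let $q(g,w)$ be the state reached by $u_gw$, or any state if that prefix has probability zero. The sum above is the distance from $T$ to a distribution that differs from $T^*$ only in the law of $(u,w)$. Replacing that law by $J$ at most doubles the distance. ∎

## 5. Proof that the Divergence is Small

Expectations in this section are conditional on the good set $V_1$. We first compare the sample in a cell with independent draws.

**Lemma 10** *Let a random set contain each $s$ independently with probability $y_s$, and let $0<y=\sum_sy_s<\infty$. Choose $M$ distinct members in random order, reporting failure if there are too few. The outcome is within $L_1$ distance $3M^2/y$ of $M$ independent draws from $(y_s/y)_s$.*

**Proof** Fix distinct $s_1,\dots,s_M$, and let $X$ count the members of the set other than these. By Jensen's inequality, this tuple is chosen with probability at least
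$$E[(M+X)^{-M}]\prod_iy_{s_i}\ge(M+y)^{-M}\prod_iy_{s_i}\ge(1-M^2/y)\prod_i(y_{s_i}/y).$$
Independent draws contain a repetition with probability at most $M^2/(2y)$. So the two laws share mass at least $1-3M^2/(2y)$. ∎

**Lemma 11** $E\|T-H_1\|\lesssim\xi$.

**Proof** Given $V_1$, the strings $s\notin V_1$ lie in $V_2$ independently, with probabilities
$$\frac{(1-\eta)\rho NT(s)}{1-\eta\rho NT(s)}.$$
Write this as $\rho NT'(s)$, and put $T'(s)=0$ on $V_1$. Outside $V_1$ we have $(1-\eta)T\le T'\le T$. Hence $\|T-T'\|\le\eta+|V_1|/N\le3\eta$.

Let $T'(e)$ be the mass of the cell $e$ under the padded measure $T'$, and let $Z_e$ be the conditional law of the tail in that cell. As a law of tails, $P_{q_f}$ is the point mass on the empty string, to which the token learner also applies. Lemma 9 and Equation 2 give
$$\sum_eT'(e)\|Z_e-P_{q(e)}\|\lesssim\sqrt\eta.$$
The tail of a string does not depend on its padding. So Lemma 10, applied to the members of $V_2$ in a cell of positive mass, gives
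$$E\|\hat P_e-P_{q(e)}\|\le\xi+\frac{3M^2}{\rho NT'(e)}+M\|Z_e-P_{q(e)}\|.$$
There are at most $R|C|\lesssim\eta^3\rho N$ cells. Multiplying by $T'(e)$ and summing, we obtain a total
$$\lesssim\xi+M^2\eta^3+M\sqrt\eta\lesssim\xi.$$
Using the weights $T(e)$ instead adds at most $6\eta$.

Finally, by Lemma 7 the law of $(u,w)$ in the definition of $H_1$ is within $\lesssim\sqrt\eta$ of $J$. So the law of $(u,w,z)$ is within expected distance $\lesssim\xi$ of its law under $T^*$, and hence of its law under $T$. The output string is a function of this triple. ∎

**Lemma 12** $E\|T-H_2\|\lesssim\xi$.

**Proof** Equation 1 and Lemma 4(c) give $T(|s|\ge h)\le1/m\le\eta$. Hence $\Delta=\|T-G\|$ satisfies $E[\Delta]\lesssim\xi$. Now fix $G$.

Every $T_x$ with $x\in\Sigma^*$ of positive probability is within $2\xi$ of one of $S$ fixed distributions. Indeed, for each state we use Lemma 4(b) when $\Lambda(x)\le\xi$, and otherwise divide $[\ln\xi,\ln m]$ into intervals of length $\xi$ and use Lemma 4(a). By Equation 2,
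$$\sum_{x\in\Sigma^j}G[x]\,\|G_x-T_x\|\le2\Delta.$$
So the grouping at each depth $j$ has cost $O(\Delta+\xi)$. By the triangle inequality, the expected distance from a state to its representative, summed with weights $W_j$, is also $O(\Delta+\xi)$.

Let $G^{(j)}$ run as $G$ does, except that at depths less than $j$ it replaces the current state by its representative. Then $G^{(0)}=G$ and $G^{(h)}=H_2$. Averaged over the representatives, the law of the state in which $G^{(j)}$ arrives at depth $j$ is $W_j$. This follows by induction, since replacing a state by a weighted random member of its group preserves $W_j$.

The representatives at depth $j$ are independent of that arrival. Therefore $E\|G^{(j+1)}-G^{(j)}\|=O(\Delta+\xi)$. Summing over $j<h$ proves the lemma. ∎

It remains to smooth. Let $X=|s|+1$. Equation 1 and Lemma 4(c) give $E_T[X^2]=O(h^2)$. By construction,
$$H(s)\ge(1-\xi)^XH_2(s),\qquad H(s)\ge(\xi/k)^X.$$
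The first inequality shows that $d=\sum_s(T(s)-H(s))_+$ is at most $\|T-H_2\|+\xi E_T[X]$. Thus $E[d]\lesssim\xi$.

Where $T\le2H$ we have $T\ln(T/H)\le2(T-H)_+$. The remaining strings have $T$-mass at most $2d$, and on them $\ln(T/H)\le X\ln(k/\xi)$. By Cauchy-Schwarz,
$$D_{KL}(T\|H)\le2d+\ln(k/\xi)\sqrt{2d\,E_T[X^2]}.$$
The expectation of the right side is $\lesssim\sqrt\xi\ln(1/\xi)$, which is at most $\varepsilon\delta/2$ when $c_0$ is large. By Markov's inequality, given a good $V_1$, the divergence exceeds $\varepsilon$ with probability at most $\delta/2$.

## 6. Bounding the Probability of an Error

### 6.1 Probability of a Good Sample

**Lemma 13** *The set $V_1$ is good with probability at least $1-\delta/2$.*

**Proof** Each $s$ lies in $V_1$ independently with probability $(K/\alpha)T(s)$. By a Chernoff bound, the first condition fails with probability at most $e^{-K/3}$.

A word with $\nu(x)>2\alpha$ is shorter than $h$, by Lemma 4(c). The number of members in which it occurs early is a sum of independent indicators with mean above $2K$. So the second condition fails with probability at most $k^he^{-K/4}$.

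For the third, write $Y_\Omega=\sum_sA_s$, where $A_s(u,w)$ indicates that $s\in V_1$ and that its padded version begins with $uw$. These matrices are independent. Each has at most $h^2$ ones, so its centred version has spectral norm at most $2h$.

Row $u$ of $A_sA_s^\top$ has sum at most $h^2$, and it vanishes unless $s\in V_1$ and $u$ occurs early in its padded version. Since $\nu(u)\le2\alpha$, the symmetric nonnegative matrix $\sum_sE[A_sA_s^\top]$ has row sums, and hence spectral norm, at most $2h^2K$. The same holds for $\sum_sE[A_s^\top A_s]$. Centring only decreases these matrices in the semidefinite order.

Apply the matrix Bernstein inequality to finite partial sums and pass to the limit. As $\eta^2K=1/\eta$, the third condition fails with probability at most $2k^{h+1}\exp(-1/(6h^2\eta))$. For large $c_0$, each of the three bounds is below $\delta/6$. ∎

### 6.2 Complexity

On every input, $|C|\le kh(h+1)|V|$. The low-rank approximation need only be optimal up to an additive 1 in spectral norm, since $\eta K\ge1$. So $H_1$ and $G$ are built in polynomial time.

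The distance between two suffix distributions $D,D'$ of $G$ equals $2E_{s\sim D}(1-D'(s)/D(s))_+$. By sampling strings, which have length at most $h$, we can estimate all these distances to within $\xi$ with probability $1-\xi$. Adding $3\xi$ to the estimate for each pair of distinct states gives a metric. This changes the clustering costs and the expected error at each depth by $O(\xi)$, so Lemma 12 is unaffected.

The output has at most $hS+2$ states. Together with Section 5 and Lemma 13, this proves Theorem 3. ∎

### 6.3 Unseen Strings

Although $P$ cannot be recovered everywhere, it can be recovered outside the list.

**Corollary 14** *Let $\rho=1$, and let $N$ exceed a suitable polynomial in the parameters of Theorem 3. In polynomial time one can produce an efficiently computable function $\hat c$ such that, with probability at least $1-\delta$,*
$$\sum_{s\notin V}|\hat c(s)-mP(s)|\le\varepsilon N\le\varepsilon m.$$

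**Proof** Let $a=\ln(6/(\varepsilon\delta))$ and $\hat c(s)=f^{-1}(\min(|V|H(s),f(a)))$. The function $f^{-1}$ is $e^a$-Lipschitz on $[0,f(a)]$, so
$$\sum_s|\hat c(s)-\min(mP(s),a)|\le e^a\big(N\|T-H\|+\big||V|-N\big|\big).$$
Apply Theorem 3 with a polynomially smaller precision, and use Pinsker's inequality and $\mathrm{Var}\,|V|\le N$. The right side is then at most $\varepsilon N/2$ with probability $1-2\delta/3$.

For all $x\ge0$ we have $(x-a)_+e^{-x}\le e^{-a}f(x)$. Hence $\sum_{s\notin V}(mP(s)-a)_+$ has expectation at most $e^{-a}N$. It exceeds $\varepsilon N/2$ with probability at most $\delta/3$. ∎

## 7. Conclusion

Distinguishability is defined through the frequencies of individual strings, yet it still makes learning possible when those frequencies are withheld. Differences between states that deduplication hides have little effect on the type distribution. The differences that matter can be read from the way phrases combine.

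The cost appears when the list is subsampled. From tokens, a polynomial number of strings is always enough. From a list of $N$ types, about $\sqrt N$ are enough and, under the conjecture below, an efficient learner needs that many. So enlarging a corpus while keeping a fixed number of its distinct strings can turn an easy problem into a hard one.

We have not tried to optimise the polynomial $\Phi$, whose degree is large. Our analysis also covers only exact duplicates. Removing near-duplicates makes the occurrences of different strings dependent, and we leave that case open.

## Appendix A.

We show that the exponent $1/2$ in Theorem 3 cannot be lowered.

Fix an arity $t$, and choose uniformly random tables $\sigma_1,\dots,\sigma_t:\{1,\dots,B\}\to\{0,1\}$. A *noisy XOR example* is a uniform $x\in\{1,\dots,B\}^t$ together with the label $\bigoplus_j\sigma_j(x_j)$, flipped with probability $2/5$.

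**Conjecture 15 (Noisy XOR)** *For every fixed $t\ge5$, no algorithm running in time polynomial in $B$ distinguishes $B^{t/2-1}$ noisy XOR examples from uniformly labelled ones with advantage bounded away from zero for all large $B$.*

This is a weak form of the usual conjecture, which places the threshold at $B^{t/2}$ (see Alekhnovich, 2003; Feldman et al., 2015; Barak and Moitra, 2016). The version with one table per position follows from the version with a single table on $tB$ variables, by keeping the constant fraction of examples that have one variable in each block.

**Theorem 16** *Assume Conjecture 15. Let $c>0$, let $\Phi$ be any polynomial in the parameters of Theorem 3, and take $\varepsilon=10^{-3}$ and $\delta=1/10$. No polynomial-time learner achieves $D_{KL}(T\|H)\le\varepsilon$ with probability $1-\delta$ whenever $\rho N\ge\Phi N^{1/2-c}$. This holds even if $\mu=1/6$, the learner knows $m$, $N$ and $\rho$, and $H$ may be any distribution whose probabilities are computable in polynomial time.*

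**Proof** The alphabet consists of $1,\dots,B$ and markers $a_{j,y}$ for $1\le j\le t$ and $y\in\{0,1\}$. The states are the initial state $(0,0)$, the pairs $(j,z)$ for $1\le j\le t$ and $z\in\{0,1\}$, and an end state that emits $\zeta$.

The state $(j,z)$ emits a marker with probability $0$ if $j=0$, with probability $1/2$ if $0<j<t$, and with probability $1$ if $j=t$. The marker is $a_{j,z}$ with conditional probability $2/3$ and $a_{j,1-z}$ otherwise, and it leads to the end state. If it does not emit a marker, the state emits a uniform letter $x\in\{1,\dots,B\}$ and moves to $(j+1,z\oplus\sigma_{j+1}(x))$.

We can take $n=2t+2$ and $L=t+1$. For $j\ge1$, the string $a_{j,z}$ separates $(j,z)$ from every other state by at least $1/6$. The empty string separates the end state from the initial state. So the automaton is $1/6$-distinguishable.

Set $m=3\cdot2^{t-1}B^t\ln2$. Call a string in the support *long* if it ends with a marker $a_{t,y}$, and *short* otherwise.

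- A long string occurs in the corpus with probability $3/4$ if $y$ is the correct parity, and with probability $1/2$ otherwise. So $T$, conditioned on long strings, is exactly the law of a noisy XOR example.
- There are at most $4B^{t-1}$ short strings. Each occurs with probability at least $1-2^{-B}$, *whichever marker it carries*.

Thus $N=(5/4+o(1))B^t$, and $N$ does not depend on the tables.

Let $d$ be the degree of $\Phi$, and fix $t\ge5$ with $ct>d+2$. With $\ell=\lceil\log_2m\rceil$, all the arguments of $\Phi$ are $O(B)$. So the rate $\rho=B^{-t/2-2}$ satisfies $\rho N\ge\Phi N^{1/2-c}$ for large $B$.

We can simulate $V$ without knowing the tables. Include each short string independently with probability $\rho$, which changes the law by $O(B^{t-1}2^{-B})$. For the long strings, take a Poisson number of examples with mean $5\rho B^t/4$. Bernoulli and Poisson variables of the same mean $y$ can be coupled to differ with probability at most $y^2$, so this changes the law by $O(\rho^2N)=o(1)$. With probability $1-o(1)$ we use fewer than $B^{t/2-1}-1$ examples.

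Run the supposed learner. On one further example $x$, predict the label $y$ that maximises $H(xa_{t,y})$. Every $x$ whose parity is predicted wrongly contributes at least $1/(4N)$ to $\|T-H\|$. When the learner succeeds, Pinsker's inequality bounds the fraction of such $x$ by $(5+o(1))\sqrt{2\varepsilon}<1/4$.

For large $B$, the prediction therefore equals the parity with probability at least $0.6$, and it equals the noisy label with probability at least $0.52$. If the labels are uniform, the same procedure, stopped at its time bound, agrees with the label with probability exactly $1/2$. This contradicts Conjecture 15. ∎

The obstacle is computational, since $O(tB)$ long strings determine the parity function by exhaustive search.
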